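Claude

*Autonomous unpublished manuscript*

A SHORT CONVERGENCE PROOF FOR THE YAO–ZHU ALGORITHM FOR GENERALIZED VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Yao and Zhu proved the strong convergence of an algorithm for a common solution of two variational inequalities and a fixed point problem in a Hilbert space. We give a short, self-contained proof of their theorem under its original hypotheses. These hypotheses make the relaxed cocoercive operator in the problem strongly monotone. We show that each late iteration therefore reduces the error by a fixed factor, up to a term tending to zero. No weak convergence, demiclosedness, maximal monotonicity or case analysis is needed.

Keywords: Generalized variational inequality, relaxed cocoercive operator, asymptotically pseudocontractive operator, contraction, strong convergence.

MSC2020: 47H05, 47J25, 49J40, 65K15.

## 1. Introduction

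Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. Given $f:C\to H$ and $\varphi:C\to C$, we write $Sol(C,f,\varphi)$ for the set of $p\in C$ satisfying the generalized variational inequality of Noor [4],
$$\langle f(p),\varphi(x)-\varphi(p)\rangle\ge 0,\quad \forall x\in C. \tag{1}$$
Given $g:C\to H$, we write $Sol(C,g)$ for the set of $z\in C$ satisfying the classical inequality of Stampacchia [9],
$$\langle g(z),x-z\rangle\ge 0,\quad \forall x\in C. \tag{2}$$
For an operator $S:C\to C$ with fixed point set $Fix(S)$, Yao and Zhu [11] studied the problem of finding $\tilde p$ with
$$\tilde p\in Sol(C,f,\varphi)\quad\text{and}\quad \varphi(\tilde p)\in Sol(C,g)\cap Fix(S). \tag{3}$$
Their main theorem says that Algorithm 3.1 below converges strongly to a solution of (3), provided that a solution exists and conditions (C1)–(C5) and (r1)–(r5) of Section 3 hold. Their proof bounds the iterates and then separates two cases, according to whether the error is eventually decreasing. It shows that a series of residuals vanish, identifies weak cluster points by demiclosedness and maximal monotonicity, and concludes with two lemmas on real sequences.

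In that theorem $g$ is relaxed $(\gamma,\varrho)$-cocoercive and $L_1$-Lipschitz with $\varrho>\gamma L_1^2$. Saeidi [6] pointed out that (2) then has exactly one solution, because the projected step $P_C(I-\tau g)$ is a strict contraction for suitable $\tau$. Contraction estimates of this kind were used for other schemes by Verma [10] and by Noor and Huang [5]. The contraction factor also appears in [11, (15)], but is replaced there by $1$ in the next step.

The closest earlier simplifications known to us are those of Agarwal, Soori and O'Regan ([1, 8]), which concern other algorithms. They take from the original proof a limit of the form $\|g(s_n)-g(z)\|\to0$ and deduce $s_n\to z$ because $g$ is expansive. Applied to [11], this would remove the weak convergence arguments. It would still require the proof of [11, (37)], which rests on the boundedness estimate, the case distinction and several earlier residual limits.

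Our purpose is to prove the full theorem without these steps either. We carry the contraction factor through the whole iteration and obtain, for large $n$,
$$\|\varphi(x_{n+1})-\varphi(\tilde p)\|\le c\,\|\varphi(x_n)-\varphi(\tilde p)\|+D\alpha_n,$$
where $c<1$ and $D$ are constants and $\alpha_n\to0$. The main point to check is that the step involving $S$ enlarges the error by a factor tending to $1$ at most. Estimates of this type go back to Ishikawa [2] and Schu [7], and one is derived in [11, (17)–(24)]. We prove the one we need by a short inner product calculation, modelled on the usual analysis of Korpelevich's extragradient method [3].

## 2. Preliminaries

We use two standard properties of the metric projection $P_C$. It is nonexpansive, and a point $z\in C$ equals $P_C[v]$ exactly when $\langle v-z,y-z\rangle\le0$ for all $y\in C$.

In the following definitions, $\sigma,\alpha,\gamma,\varrho,L_2$ are positive constants and the inequalities are required for all $x,y\in C$. An operator $F:C\to H$ is

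- $\sigma$-strongly monotone if $\langle F(x)-F(y),x-y\rangle\ge\sigma\|x-y\|^2$;
- $\alpha$-inverse strongly $\varphi$-monotone if $\langle F(x)-F(y),\varphi(x)-\varphi(y)\rangle\ge\alpha\|F(x)-F(y)\|^2$;
- relaxed $(\gamma,\varrho)$-cocoercive if $\langle F(x)-F(y),x-y\rangle\ge-\gamma\|F(x)-F(y)\|^2+\varrho\|x-y\|^2$;
- $\kappa$-contractive if it is Lipschitz with constant $\kappa\in[0,1)$.

An operator $S:C\to C$ is

- $k_n$-asymptotically pseudocontractive if $k_n\ge1$, $k_n\to1$ and $\langle S^n(x)-S^n(y),x-y\rangle\le k_n\|x-y\|^2$ for all $n\ge1$;
- uniformly $L_2$-Lipschitz if $S^n$ is $L_2$-Lipschitz for all $n\ge1$.

The first lemma is the standard estimate for a projected step.

**Lemma 2.1.** *Let $z\in C$ and $b\in H$ satisfy $\langle b,y-z\rangle\ge0$ for all $y\in C$. Then, for $x,a\in H$ and $\lambda>0$,*
$$\|P_C[x-\lambda a]-z\|^2\le\|x-z\|^2-2\lambda\langle a-b,x-z\rangle+\lambda^2\|a-b\|^2.$$

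*Proof.* The hypothesis gives $z=P_C[z-\lambda b]$. So the left side is at most $\|(x-z)-\lambda(a-b)\|^2$, which equals the right side. □

**Lemma 2.2.** *Let $T:C\to C$ be $L$-Lipschitz with a fixed point $z$. Suppose that, for some $k\ge1$,*
$$\langle x-T(x),x-z\rangle\ge-(k-1)\|x-z\|^2,\quad\forall x\in C. \tag{4}$$
*Let $0\le\vartheta\le\zeta$ and $4\zeta+L^2\zeta^2\le1$. For $t\in C$, put $u=(1-\zeta)t+\zeta T(t)$ and $w=(1-\vartheta)t+\vartheta T(u)$. Then $\|w-z\|\le k\|t-z\|$.*

*Proof.* Set $a=t-T(t)$, $b=u-T(u)$ and $d=t-T(u)$. Then $t-u=\zeta a$, $d=\zeta a+b$ and $w=t-\vartheta d$. Since $\|d-a\|=\|T(t)-T(u)\|\le L\zeta\|a\|$ and $L^2\zeta^2\le1-2\zeta$, we have
$$2\langle a,b\rangle=\|d\|^2+(1-2\zeta)\|a\|^2-\|d-a\|^2\ge\|d\|^2. \tag{5}$$
Also, $L\zeta\le1$ gives $\|u-z\|\le(2-\zeta)\|t-z\|$, and $\zeta+(2-\zeta)^2\le4$. Using (4) at $t$ and at $u$, together with (5), we get
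$$\begin{aligned}
\langle d,t-z\rangle&=\zeta\langle a,t-z\rangle+\langle b,u-z\rangle+\zeta\langle a,b\rangle\\
&\ge-4(k-1)\|t-z\|^2+\tfrac{\zeta}{2}\|d\|^2.
\end{aligned}$$
Expanding $\|w-z\|^2=\|(t-z)-\vartheta d\|^2$ now yields
$$\|w-z\|^2\le[1+8\vartheta(k-1)]\|t-z\|^2-\vartheta(\zeta-\vartheta)\|d\|^2.$$
As $\vartheta\le\zeta\le\frac14$, the right side is at most $(2k-1)\|t-z\|^2\le k^2\|t-z\|^2$. □

## 3. Main results

The assumptions on the operators are those of [11]:

(C1): $h:C\to C$ is $\kappa$-contractive;

(C2): $\varphi:C\to C$ is $\sigma$-strongly monotone, weakly continuous and onto;

(C3): $f:C\to H$ is $\alpha$-inverse strongly $\varphi$-monotone;

(C4): $g:C\to H$ is $L_1$-Lipschitz and relaxed $(\gamma,\varrho)$-cocoercive;

(C5): $S:C\to C$ is uniformly $L_2$-Lipschitz and $k_n$-asymptotically pseudocontractive.

The parameters are $\alpha_n,\vartheta_n,\zeta_n\in[0,1]$, $\beta_n,\tau_n\in(0,\infty)$ and $\eta\in(0,1)$. The solution set of (3) is
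$$\Delta=Sol(C,f,\varphi)\cap\varphi^{-1}\big(Sol(C,g)\cap Fix(S)\big).$$

**Algorithm 3.1** ([11]). *Starting from any $x_0\in C$, compute, for $n\ge0$,*
$$\begin{cases}
s_n=\alpha_nh(x_n)+(1-\alpha_n)P_C[\varphi(x_n)-\beta_nf(x_n)],\\
t_n=P_C[s_n-\tau_ng(s_n)],\\
w_n=(1-\vartheta_n)t_n+\vartheta_nS^n[(1-\zeta_n)t_n+\zeta_nS^n(t_n)],\\
\varphi(x_{n+1})=(1-\eta)\varphi(x_n)+\eta w_n.
\end{cases} \tag{6}$$

By (C2) and the Cauchy–Schwarz inequality,
$$\sigma\|x-y\|\le\|\varphi(x)-\varphi(y)\|,\quad\forall x,y\in C. \tag{7}$$
Thus $\varphi$ is a bijection of the convex set $C$, and (6) determines a unique sequence $\{x_n\}$ in $C$.

**Theorem 3.1** ([11, Theorem 3.1]). *Assume (C1)–(C5), $\Delta\neq\emptyset$, and*

(r1): $\lim_{n\to\infty}\alpha_n=0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$;

(r2): $0\le\kappa<\sigma<2\alpha$ *and* $0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<2\alpha$;

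(r3): $\varrho>\gamma L_1^2+\frac12$ *and* $0<a_1\le\tau_n\le a_2<\frac{2(\varrho-\gamma L_1^2)}{L_1^2}$ *for all* $n\ge0$;

(r4): $L_2>1$ *and* $0<b_1<\vartheta_n<b_2<\zeta_n<\frac{1}{2+\sqrt{L_2^2+4}}$ *for all* $n\ge0$;

(r5): $1\le k_n\le2$, $\lim_{n\to\infty}\frac{k_n-1}{\alpha_n}=0$ *and* $\sum_{n=1}^\infty(k_n-1)<\infty$.

*Then the iterates $x_n$ of (6) converge in norm to a point $\tilde p\in\Delta$, and*
$$\langle h(\tilde p)-\varphi(\tilde p),\varphi(x^\dagger)-\varphi(\tilde p)\rangle\le0,\quad\forall x^\dagger\in\Delta. \tag{8}$$

*Proof.* Take any $\tilde p\in\Delta$ and put
$$z=\varphi(\tilde p),\qquad e_n=\|\varphi(x_n)-z\|,\qquad D=\|h(\tilde p)-z\|,\qquad\mu=\varrho-\gamma L_1^2.$$
By (r3), there is $q\in(0,1)$ with $1-a_1(2\mu-a_2L_1^2)\le q^2$. Fix $r\in(q,1)$. By (r2) and $k_n\to1$, there is $N\ge1$ such that $\beta_n\le2\alpha$ and $k_nq\le r$ for all $n\ge N$. For such $n$, we estimate the four lines of (6) in turn.

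Since $\varphi$ is onto, (1) says that $\langle f(\tilde p),y-z\rangle\ge0$ for all $y\in C$. Lemma 2.1 and (C3) give
$$\|P_C[\varphi(x_n)-\beta_nf(x_n)]-z\|^2\le e_n^2-\beta_n(2\alpha-\beta_n)\|f(x_n)-f(\tilde p)\|^2\le e_n^2.$$
By (7) and $\kappa<\sigma$, we also have $\|h(x_n)-z\|\le\kappa\|x_n-\tilde p\|+D\le e_n+D$. Hence
$$\|s_n-z\|\le e_n+D\alpha_n. \tag{9}$$

By (C4), $\langle g(s_n)-g(z),s_n-z\rangle\ge\mu\|s_n-z\|^2$. Since $z\in Sol(C,g)$, Lemma 2.1 and (r3) give
$$\|t_n-z\|^2\le[1-\tau_n(2\mu-\tau_nL_1^2)]\|s_n-z\|^2\le q^2\|s_n-z\|^2. \tag{10}$$

The operator $T=S^n$ fixes $z$. By (C5), it is $L_2$-Lipschitz and satisfies (4) with $k=k_n$. In (r4) we have $\vartheta_n<\zeta_n$, and the upper bound on $\zeta_n$ is the positive root of $4\zeta+L_2^2\zeta^2=1$. So Lemma 2.2 gives
$$\|w_n-z\|\le k_n\|t_n-z\|. \tag{11}$$

Put $c=1-\eta+\eta r\in(0,1)$. The last line of (6) and (9)–(11) yield
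$$e_{n+1}\le(1-\eta)e_n+\eta k_nq\,(e_n+D\alpha_n)\le c\,e_n+D\alpha_n. \tag{12}$$
Iterating, we find that for $n\ge m\ge N$,
$$e_n\le c^{\,n-m}e_m+\frac{D}{1-c}\sup_{j\ge m}\alpha_j. \tag{13}$$
Letting $n\to\infty$ and then $m\to\infty$ shows that $e_n\to0$. By (7), $x_n\to\tilde p$.

Finally, $\tilde p\in\Delta$ was arbitrary and $\{x_n\}$ has only one limit. Therefore $\Delta=\{\tilde p\}$, and the left side of (8) is zero. □

**Remark 3.1.** The proof does not use the weak continuity of $\varphi$. From (r1)–(r5) it needs only the following:

(i) $\alpha_n\to0$, $\kappa<\sigma$, and $\beta_n\le2\alpha$ for large $n$;

(ii) $0<a_1\le\tau_n\le a_2<2(\varrho-\gamma L_1^2)/L_1^2$ for all $n$;

(iii) $\vartheta_n\le\zeta_n\le1/\big(2+\sqrt{L_2^2+4}\big)$ for all $n$.

In particular, (r5) and the condition $\sum\alpha_n=\infty$ can be omitted. The choice $\alpha_n\equiv0$ is then allowed, and for it (7) and (13) give $\|x_n-\tilde p\|=O(c^n)$.

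The two special cases treated in [11] follow under these weaker restrictions.

**Corollary 3.1.** *Assume (C1)–(C4), (i), (ii) and $\Delta_1:=Sol(C,f,\varphi)\cap\varphi^{-1}(Sol(C,g))\ne\emptyset$. Then $\Delta_1$ is a single point, and the iteration (6) with its third line replaced by $w_n=t_n$ converges to it in norm.*

*Proof.* Apply Theorem 3.1 and Remark 3.1 with $S=I$, $k_n=L_2=1$ and $\vartheta_n=\zeta_n=0$. □

**Corollary 3.2.** *Let $\varphi=I$ and $\sigma=1$. Assume (C1), (C3)–(C5), (i)–(iii) and $\Delta_2:=Sol(C,f)\cap Sol(C,g)\cap Fix(S)\ne\emptyset$. Then $\Delta_2$ is a single point, and the iteration (6) converges to it in norm.*

*Proof.* Here (C2) holds and $\Delta=\Delta_2$, so Theorem 3.1 and Remark 3.1 apply. □
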